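# A short proof of the Vapnik–Chervonenkis dimension bound for quantum circuit learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** VC dimension, data re-uploading, quantum machine learning

## Abstract

Chen, Sogabe, Shiba, Sakamoto and Sogabe proved that a quantum circuit classifier which uploads its $i$th feature through $n_i$ single-qubit rotations has Vapnik–Chervonenkis (VC) dimension at most $\prod_i(2n_i+1)$. We give a simpler, self-contained proof. It consists of multiplying out one matrix product and solving one underdetermined linear system, with no Fourier expansion and no appeal to a theorem of learning theory. We also show that the bound is attained for all $n_i$, and that the proof covers noise and post-selection.

## 1. Introduction

Quantum circuit learning (QCL) predicts the label of a classical input from an expectation value of a variational circuit [1]. In a data re-uploading circuit, each feature may enter several times and at any depth [2]. The VC dimension of the resulting classifiers controls how much training data guarantees generalization [3, 4].

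Several works estimate the capacity of such models. Caro and Datta [5] bound the pseudo-dimension of quantum circuits, and Gyurik *et al* [6] bound the VC dimension when all encoding precedes the trainable gates. Gil Vidal and Theis [7] and Schuld *et al* [8] write the output of a re-uploading circuit as a finite Fourier series. Caro *et al* [9] and, recently, Sen and Mukherjee [10] derive Rademacher complexity bounds from that series.

Extending [11], Chen *et al* [12, theorem 1] obtained the bound $d_{VC}\le\prod_i(2n_i+1)$ for re-uploading circuits. They follow the density matrix gate by gate, show that the output is a real trigonometric polynomial, and apply Dudley's theorem on vector spaces of functions [13]. The only other route that we know in the literature replaces their gate-by-gate calculation with the Fourier expansion of [7–10].

We show that the trigonometric polynomial is unnecessary. A rotation is linear in two real numbers, and the output state contains $2n_i$ factors that are linear in the $i$th pair. The bound simply counts the monomials that these factors can produce.

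The ingredients have precedents. The half-angle expansion of a product of rotations appears in Low *et al* [14, equation (2)] and in Nemkov *et al* [15, equations (3) and (8)], where it serves other purposes. Counting input-dependent factors is the idea of the polynomial method of Beals *et al* [16]. Reading a forbidden labelling from a linear dependence is the classical argument behind the theorems of Radon [17] and Dudley [13]. Our contribution is to observe that this argument applies directly to the half-angle expansion and gives exactly the bound of [12].

Section 2 fixes the definitions. Section 3 proves the upper bound and then its sharpness. Section 4 gives extensions and compares the proofs.

## 2. Preliminaries

The setting is that of [12]. Only definitions are needed.

### 2.1. Quantum circuit learning

The input is $\vec x=(x_0,\dots,x_{d-1})\in X=[-1,1]^d$. Fix arbitrary encoding maps $\phi_i:[-1,1]\to[-\pi,\pi]$. An *encoding gate* for $x_i$ is a rotation

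$$
R_P(\phi_i(x_i))=u_i\,\mathbb I-\mathrm i\,v_i\,P,\qquad u_i=\cos\frac{\phi_i(x_i)}2,\quad v_i=\sin\frac{\phi_i(x_i)}2, \tag{1}
$$

where $P$ is the Pauli operator $Y$ or $Z$ on one qubit. The axis and the qubit may differ from gate to gate.

The $n$-qubit circuit $U_\theta(\vec x)$ is a product, in any order, of $n_i$ encoding gates for each $x_i$ and of arbitrary unitaries that do not depend on $\vec x$. The latter may depend on the variational parameters $\theta$. For a fixed Hermitian observable $O$, put

$$
\rho_\theta(\vec x)=U_\theta(\vec x)\,|0\rangle^{\otimes n}\langle0|^{\otimes n}\,U_\theta^\dagger(\vec x),\qquad f_\theta(\vec x)=\mathrm{Tr}[O\rho_\theta(\vec x)]. \tag{2}
$$

The hypothesis set is $H=\{\mathrm{sgn}(f_\theta+c):\theta\text{ arbitrary},\ c\in\mathbb R\}$. We take $\mathrm{sgn}(0)=+1$. The other conventions are treated in section 4.1.

### 2.2. Statistical learning theory

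A finite subset of $X$ is *shattered* by $H$ if every labelling of its points by $\pm1$ is produced by some member of $H$. The VC dimension $d_{VC}$ is the supremum of the sizes of shattered sets. Subsets of shattered sets are shattered. To prove $d_{VC}\le D$, it is therefore enough to exhibit, for any $D+1$ points, one labelling that $H$ misses.

## 3. Main result

Throughout, $D=\prod_{i=0}^{d-1}(2n_i+1)$.

**Theorem 1 (VC dimension upper bound, Chen *et al* [12]).** *For any encoding maps, circuit and observable as in section 2.1, the hypothesis set $H$ satisfies*

$$
d_{VC}\le\prod_{i=0}^{d-1}(2n_i+1).
$$

**Proof.** The product (2) defining $\rho_\theta(\vec x)$ has $2n_i$ factors of the form $u_i\mathbb I\mp\mathrm i v_iP$ for each $i$, and its other factors do not depend on $\vec x$. Multiply it out. Every term is a matrix independent of $\vec x$ times one of the $D$ real monomials

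$$
m_k(\vec x)=\prod_{i=0}^{d-1}u_i^{\,2n_i-k_i}\,v_i^{\,k_i},\qquad k_i\in\{0,\dots,2n_i\}. \tag{3}
$$

Take any $D+1$ inputs $\vec x_0,\dots,\vec x_D$. The $D$ equations $\sum_j\lambda_jm_k(\vec x_j)=0$ in $D+1$ unknowns have a nonzero real solution $\lambda$. Negating it if necessary, assume that some $\lambda_j<0$. By the expansion above,

$$
\sum_{j=0}^{D}\lambda_j\,\rho_\theta(\vec x_j)=0\qquad\text{for every }\theta. \tag{4}
$$

Multiplying by $O+c\,\mathbb I$ and taking the trace gives

$$
\sum_{j=0}^{D}\lambda_j\,\bigl(f_\theta(\vec x_j)+c\bigr)=0\qquad\text{for every }\theta\text{ and }c. \tag{5}
$$

If a hypothesis gave each $\vec x_j$ the label $\mathrm{sgn}(\lambda_j)$, then every term of (5) would be nonnegative, and a term with $\lambda_j<0$ would be positive. So $H$ misses this labelling. □

The same monomials show that the bound cannot be lowered. The construction adapts the parallel encoding used for universality by Schuld *et al* [8] (see also [7, remark 1]). A standard dilation with one extra qubit keeps the observable fixed.

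**Theorem 2 (Matching lower bound).** *For any positive integers $n_0,\dots,n_{d-1}$, there is a circuit as in section 2.1 on $1+\sum_in_i$ qubits, with $\phi_i(x_i)=\pi x_i$ and with $O$ equal to $Z$ on the first qubit, for which $d_{VC}=D$.*

**Proof.** Leave the first qubit in $|0\rangle$. Apply one gate $R_Y(\pi x_i)$ to each remaining qubit, using $x_i$ on $n_i$ of them. These qubits then have the real state vector

$$
\psi=\bigotimes_{i=0}^{d-1}\bigl(u_i|0\rangle+v_i|1\rangle\bigr)^{\otimes n_i}.
$$

Every product $\prod_iu_i^{n_i-a_i}v_i^{a_i}$ with $0\le a_i\le n_i$ is an entry of $\psi$, so every $m_k$ is a product of two entries. Hence any real linear combination $g$ of the $m_k$ equals $\psi^{T}M\psi$ for some constant real symmetric matrix $M$.

Next apply the variational gate $\exp(-\mathrm i\,Y\otimes\theta/2)$, where $\theta$ ranges over the real symmetric matrices. The state becomes $|0\rangle\otimes\cos(\theta/2)\psi+|1\rangle\otimes\sin(\theta/2)\psi$, so $f_\theta=\psi^T\cos(\theta)\,\psi$. Choose $\varepsilon>0$ with $\varepsilon\|M\|\le1$ and set $\theta=\arccos(\varepsilon M)$. Then $f_\theta=\varepsilon g$, and thus $\mathrm{sgn}(g)\in H$.

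Finally, choose $2n_i+1$ distinct values of each $x_i$ in $(-1,1)$. They form a grid of $D$ points. On this grid $u_i>0$, and

$$
m_k=\prod_iu_i^{2n_i}\cdot\prod_it_i^{k_i},\qquad t_i=\tan(\pi x_i/2).
$$

Each $t_i$ takes $2n_i+1$ distinct values. By Lagrange interpolation in each $t_i$, the combination $g$ can take any prescribed real values on the grid. The grid is therefore shattered, and theorem 1 gives equality. □

## 4. Discussions

### 4.1. Applicability of the proof

The convention for $\mathrm{sgn}(0)$ does not matter. If $\mathrm{sgn}(0)=-1$, arrange instead that some $\lambda_j>0$. If $\mathrm{sgn}(0)=0$, every $\pm1$ labelling that is produced is also produced under our convention.

The vector $\lambda$ depends only on the chosen inputs, the maps $\phi_i$ and the counts $n_i$. One labelling is thus missed simultaneously by all circuit layouts, widths and observables. The following statement contains corollaries 1–3 of [12].

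**Corollary 1 (Variable observables, mixed states and noise).** *The bound $d_{VC}\le D$ holds with any initial density matrix, any Hermitian observable, and any completely positive trace-preserving maps inserted in the circuit. All of these may vary with $\theta$, provided that none depends on $\vec x$.*

**Proof.** Writing each map in Kraus form gives $\rho_\theta(\vec x)=\sum_\alpha K_\alpha\rho_0K_\alpha^\dagger$, where $\rho_0$ is the initial state. Each $K_\alpha$ is a product of $n_i$ encoding gates for each $x_i$ and of matrices independent of $\vec x$. Every summand therefore expands in the monomials (3), and the rest of the proof is unchanged. □

Renormalization after a measurement is explicitly left outside the scope of [12, section 4.1]. It only inserts positive weights into (5).

**Corollary 2 (Post-selection).** *In corollary 1, allow the maps to be trace-non-increasing, and let $\sigma_\theta(\vec x)$ be the unnormalized output. Suppose that $p_\theta(\vec x)=\mathrm{Tr}\,\sigma_\theta(\vec x)>0$ for all $\theta$ and $\vec x$, and define $f_\theta=\mathrm{Tr}[O\sigma_\theta]/p_\theta$. Then $d_{VC}\le D$.*

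**Proof.** The Kraus expansion gives (4) with $\sigma_\theta$ in place of $\rho_\theta$. Taking the trace against $O+c\,\mathbb I$ gives $\sum_j\lambda_j\,p_\theta(\vec x_j)\,(f_\theta(\vec x_j)+c)=0$. The factors $p_\theta(\vec x_j)$ change no signs, so the labelling $\mathrm{sgn}(\lambda_j)$ is again missed. □

### 4.2. Comparison with the previous proofs

The earlier arguments are already short, and like ours they rest on a dimension count. As functions of the angles, the monomials (3) span the same space as the trigonometric polynomials of [12]. The simplification is that this space never has to be identified. Three steps disappear.

1. *Conversion to frequencies.* The proof in [12] computes the conjugation of a density matrix by a rotation, applies double-angle identities, and tracks trigonometric degrees through the circuit. The route through [8–10] decomposes each generator spectrally, sums over strings of eigenvalues, and determines the set of differences of their sums. Here each gate is used as written in (1), and its occurrences are counted.

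2. *Passage to real coefficients.* Dudley's theorem concerns a real vector space of functions. The earlier routes must choose a real Fourier basis or pair opposite frequencies, and then check that the coefficients are real. Here $\lambda$ is real because the monomials are. The coefficients are complex matrices that are never examined.

3. *The external theorem.* The earlier routes finish by invoking Dudley's theorem, whose proof must be added to their length. The part of that argument that is needed is written out in section 3. The only fact assumed there is that a homogeneous linear system with more unknowns than equations has a nonzero solution.

### 4.3. The number of variational parameters

For $n_i=1$, Chen *et al* point out a gap between their lower bound $2d+1$ and their upper bound $3^d$. Theorem 2 shows that $3^d$ is attained when the variational gates are unrestricted, as theorem 1 allows. However, the circuit in theorem 2 has exponentially many parameters, whereas their example uses only $d$ variational gates. Theorem 2 does not determine the VC dimension of an ansatz with few parameters.

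## 5. Conclusion

The bound $d_{VC}\le\prod_i(2n_i+1)$ follows in full generality from a count of monomials and one linear dependence among output states. The same proof handles mixed states, noise and post-selection. No smaller bound in terms of the $n_i$ alone is possible, so any improvement must use further information, such as the width of the circuit or the number of trainable gates.
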